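# A Sharp Cost Threshold for Computing and Learning Average Reward Nash Equilibria of Dynamic Information Flow Tracking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Advanced Persistent Threat (APT) chooses its route through a computer system. A defender that uses Dynamic Information Flow Tracking (DIFT) can pay for an inspection, which may send the attacker back to the start. Sahabandu et al. modeled this conflict as a nonzero-sum, average reward stochastic game on an acyclic graph. We study the complexity of stationary equilibria in a larger class, *reset games*, which allows cycles, random transitions and arbitrary detection probabilities. We introduce a ratio $\kappa$ between the cost of inspecting and the loss that it prevents. For $\kappa\le1$ and arbitrary attacker rewards, we compute a stationary $\varepsilon$-Nash equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$, even when attacks last exponentially long. When the condition holds with a margin, we also learn an equilibrium without knowing the transition probabilities. The threshold is sharp: for every fixed $\kappa_0>1$, the problem is PPAD-hard on reset games with $\kappa\le\kappa_0$. Finally, for the original acyclic games we give a fully polynomial approximation scheme at every cost level, provided that the system consists of two or more identical hosts and that the attacker weakly prefers quitting to being detected.

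## I. Introduction

An APT advances through a victim system in stages and starts again when it is expelled. DIFT tags suspicious information flows and inspects some of them. Inspections consume resources and sometimes miss the attack, so the defender has to decide where they are worth their cost, against an opponent who adapts.

Sahabandu et al. [1] formulated this problem as the DIFT-APT game. They proved that it has a stationary Average Reward Nash Equilibrium (ARNE) and proposed a learning algorithm, with no bound on time or samples. This leaves open whether an equilibrium can be found efficiently.

It is not enough that one-shot security games are easy to solve. Turn-based stochastic games have trivial stage games, yet their stationary equilibria are PPAD-hard to compute, because the value function of each player affects that of the other. We show that the cost of inspection decides whether this feedback occurs. Below a threshold, APT's values can be found first, from a zero-sum game. DIFT's values then solve an equation that need not be a contraction, but is monotone and concave. Above the threshold, the feedback can encode a PPAD-complete problem.

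Our results are as follows.

- For reset games with cost ratio $\kappa\le1$, we compute a stationary $\varepsilon$-ARNE in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem VI.5). The rewards of the two players need not be related, and both players affect the transitions.
- With a margin in this condition, we learn an $\varepsilon$-ARNE from a simulator. Time and samples are polynomial in the size, the attack duration and the inverse accuracy and margin (Theorem VI.6).
- We prove that the constant $1$ cannot be raised unless PPAD is solvable in polynomial time (Theorem VII.1).
- For DIFT-APT games on two or more identical hosts, in which quitting is no worse for APT than detection, we give a fully polynomial approximation scheme with no condition on DIFT's rewards or on the size of its costs (Theorem VII.3).

### A. Related Work

Sobel [2] proved that unichain games have an ARNE. The algorithm of [1] adapts the scheme of Prasad et al. [3]. It moves each policy according to the sign of the *sum* of the players' temporal difference errors. If the two rewards add up to zero, this sum vanishes identically and the policies never move. Its convergence in general unichain games therefore needs a further hypothesis, and we do not rely on it. Moothedath et al. [4] solve a constant-sum DIFT game with total reward by value iteration.

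Stationary equilibria of two-player discounted games are PPAD-hard for turn-based games [5]–[7] and for single-controller games [8]. In contrast, the values of zero-sum stochastic games were recently shown to be approximable in polynomial time; see Ibsen-Jensen [9], and the results of Asadi, Chatterjee, Ibsen-Jensen and Totzke and of Peng described in [10]. We use this as a subroutine on graphs with cycles. It is not needed for acyclic graphs.

The closest positive results concern one-shot security games. Korzhyk et al. [11] showed that reweighting the attacker's strategy turns a zero-sum solution into a Nash equilibrium, and Xu [12] drew the algorithmic consequences. Case 1 of our Lemma V.1 is their reweighting. Von Stengel [13] solved a particular family of finite-horizon nonzero-sum inspection games in closed form. These works do not address the fixed point created by cycles and restarts, which is our subject.

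We also borrow Krasnosel'skii's uniqueness argument for concave maps [14], the path argument for the game of Hex [15], and the simulation lemma [16]. Our hardness gadgets alternate between the players, as in [5]–[7].

### B. Organization of the Paper

Section II collects definitions and known results. Sections III and IV describe the model and the cost ratio. Section V studies the structure of equilibria. Section VI gives the algorithms for $\kappa\le1$, and Section VII treats larger costs. Section VIII concludes.

## II. Formal Definitions and Existing Results

### A. Stochastic Games with a Restart State

There are two players $k\in\{D,A\}$ and a finite state space $S$ with a distinguished state $s_0$. At state $s$ the players simultaneously choose actions $d$ and $a$ from finite sets. Player $k$ receives expected reward $r_k(s,d,a)$, and the next state has law $p(\cdot|s,d,a)$. All data are rational and written in binary. Rewards are bounded in absolute value by $R\ge1$, and $\|\cdot\|$ is the maximum norm.

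**Assumption II.1.** Under every pair of deterministic stationary policies, $s_0$ is reachable from every state.

This assumption is in force throughout. Let $\tau(s)$ be the largest expected number of steps from $s$ to the next arrival at $s_0$, over all choices of actions, and let $H=\max_s\tau(s)$. The vector $\tau$ solves a linear program [17, Sec. 2.2], so $\log H$ is polynomial in the input size. For $v\in\mathbb R^S$ write
$$(pv)(s,d,a)=\sum_{s'\ne s_0}p(s'|s,d,a)\,v(s').$$
We omit the term $s'=s_0$ in the same way for every kernel below, and extend all functions linearly to mixed actions. Then
$$1+(p\tau)(s,d,a)\le\tau(s).\tag{1}$$

An *episode* runs from $s_0$ to the next arrival at $s_0$. For a stationary pair $\pi=(\pi_D,\pi_A)$, let $T(\pi)\in[1,H]$ be its expected length. The average reward $\rho_k(\pi)$ does not depend on the initial state. By the renewal reward theorem, for every real $\rho$,
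$$\mathbb E_\pi\Big[\sum_{\text{episode}}(r_k-\rho)\Big]=T(\pi)\,\big(\rho_k(\pi)-\rho\big).\tag{2}$$

### B. Approximate ARNE

**Definition II.2.** A stationary pair is an *$\varepsilon$-ARNE* if neither player can raise its limiting average reward by more than $\varepsilon$, from any initial state, by any unilateral deviation. An ARNE is a $0$-ARNE.

We always take $\varepsilon\le1$. Given vectors $v_D,v_A$, the *stage game* at $s$ is the bimatrix game with payoffs $Q_k(d,a)=r_k(s,d,a)+(pv_k)(s,d,a)$. The following is an approximate form of the sufficient condition in [1], [2].

**Lemma II.3.** Let $\rho_D,\rho_A$ be numbers. Suppose that $\pi(s)$ is a $\delta$-Nash equilibrium of the stage game at every $s$, and that for both players
$$|v_k(s_0)|\le\delta,\qquad |Q_k(\pi(s))-\rho_k-v_k(s)|\le\delta\quad\text{for all }s.$$
Then $\pi$ is a $5\delta$-ARNE.

*Proof.* Replace $v_k(s_0)$ by $0$. The stage games do not change, the second bound becomes $2\delta$, and $pv_k$ is now the expectation of $v_k$ at the next state. Summing along the play, the terms $v_k$ telescope. Hence $\pi$ earns at least $\rho_k-2\delta$ on average, and any deviation earns at most $\rho_k+3\delta$. ∎

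### C. Algorithmic Tools

**Proposition II.4** ([9]; see also [10, Sec. 1]). The values of a finite zero-sum stochastic game with rational data and discount factor $1-2^{-N}$ can be computed within $\delta$ in deterministic time polynomial in the input size, $N$ and $\log(1/\delta)$.

This also covers total reward games that end within $H'$ expected steps from every state under all policies, in time polynomial also in $\log H'$. Indeed, if rewards are bounded by $R'$, discounting changes each expected total by at most $R'H'^2\,2^{-N}$.

**Proposition II.5** (ellipsoid method [18, Sec. 4.3]). Let $\varphi$ be a convex function on a full-dimensional rational box, with $|\varphi|\le C$, that can be evaluated at rational points in polynomial time. A rational point of the box where $\varphi$ is within $\eta$ of its infimum can be found in time polynomial in the input size, $\log C$ and $\log(1/\eta)$.

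An instance of Pure-Circuit is a set of nodes and gates, each node being the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to these rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. Some output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Proposition II.6** ([19]). Pure-Circuit is PPAD-complete.

## III. System and Defender Models

### A. Attack Model

A state records the position and stage of the attack, and $s_0$ is the state from which attacks are launched. At state $s$, APT has a set $M(s)$ of *moves*. At some states it may also quit, which is denoted by $\varnothing$. An undetected action $a$ leads to a state with law $P(\cdot|s,a)$, and quitting leads to $s_0$. Cycles are allowed. Any positive rate of spontaneous return to $s_0$, however small, gives Assumption II.1.

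### B. Defender Model

DIFT may stay idle, which is action $0$, or choose an inspection from a set $I(s)$. A state is *guarded* if $I(s)$ is nonempty, and every guarded state has at least one move. The probability that $d$ misses $a$ is $m(s,d,a)\in[0,1]$, with $m(s,0,a)=m(s,d,\varnothing)=1$. The other entries are arbitrary, so one inspection may cover many moves with different accuracies.

## IV. Problem Formulation: Reset Games

### A. Transition and Reward Structure

If APT is detected at $s$, player $k$ receives $\alpha_k(s)$ and the next state is $s_0$. Otherwise player $k$ receives $\beta_k(s,a)$ and the next state has law $P(\cdot|s,a)$. We write $\sigma_k(s)=\beta_k(s,\varnothing)$. In addition, DIFT pays $c(s)\ge0$ whenever it inspects. We call this a *reset game*. We take $R$ to bound $|\alpha_k|+c$ and $|\beta_k|+c$.

The *DIFT-APT game* of [1] is the following special case.

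- The states other than $s_0$ are pairs of a node of the information flow graph and an attack stage $j$.
- The kernel $P$ is deterministic, and acyclic apart from returns to $s_0$.
- At the unguarded state $s_0$, APT selects an entry point.
- At a guarded state APT may quit, $c(s)>0$, and there is one inspection for each move $a$. It misses $a$ with the false-negative rate $FN(a)$ and misses all other moves.

The displayed reward formula in [1] omits the cost after a false negative, and omits the penalty for a reached destination when DIFT inspects. We charge both, following the verbal description given there.

### B. The Cost Ratio

The input includes a *guaranteed level* $\lambda\in[-R,R]$. This is any number such that, against each stationary policy of APT, DIFT has a stationary policy with average reward at least $\lambda$. For instance, one can take the worst-case reward of any fixed policy of DIFT, which a linear program computes.

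Let $\underline u(s)$ be the least expected total of $\lambda-r_D$ from $s$ until the next arrival at $s_0$, over the actions of both players. It is computed by a linear program and satisfies
$$\underline u(s)=\min_{d,a}\big[\lambda-r_D(s,d,a)+(p\underline u)(s,d,a)\big].$$
For a vector $u$ of continuation losses, DIFT's loss from missing $a$ is
$$\ell_a(s;u)=\alpha_D(s)-\beta_D(s,a)+(Pu)(s,a).\tag{3}$$
Put $\underline\ell_a(s)=\ell_a(s;\underline u)$. Note that $\ell_\varnothing=\alpha_D-\sigma_D$ does not depend on $u$.

**Definition IV.1.** Suppose that at every guarded state $\underline\ell_a>0$ for all moves, and $\ell_\varnothing\ge0$ if quitting is allowed. The *cost ratio* $\kappa$ is the maximum over guarded states of
$$\min\Big\{\sum_{d\in I(s)}\xi_d\;:\;\xi\ge0,\ \ \underline\ell_a(s)\sum_{d\in I(s)}\xi_d\big(1-m(s,d,a)\big)\ge c(s)\ \text{ for all }a\in M(s)\Big\}.\tag{4}$$
If the supposition fails or one of these programs is infeasible, then $\kappa=\infty$.

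If $\kappa\le1$, we can add mass to $\xi$ to obtain, at each guarded state, a distribution $\bar x$ on $I(s)$ with
$$\big(1-m(s,\bar x,a)\big)\,\ell_a\ge c(s)\qquad\text{for all }a\in M(s)\text{ and }\ell_a\ge\underline\ell_a(s).\tag{5}$$
In words, some random inspection pays for itself whichever move APT makes. The condition does not involve APT's rewards.

**Remark IV.2.** In a DIFT-APT game, (4) equals
$$\sum_{a\in M(s)}\frac{c(s)}{(1-FN(a))\,\underline\ell_a(s)}.$$
Suppose that $\lambda>0$ and that the stage rewards of [1] satisfy $\sigma_D^j\le\alpha_D^j$ and $\beta_D^j+\alpha_D^{j+1}\le\alpha_D^j$. After a missed move in stage $j$, DIFT collects at most $\alpha_D^j$ in the episode, and at least one more step elapses. Thus $\underline\ell_a\ge\lambda$. So $\kappa\le1$ whenever $c(s)\sum_a(1-FN(a))^{-1}\le\lambda$ at all guarded states.

## V. Analyzing ARNE of Reset Games

Fix a state and drop it from the notation. Given $v_A$ and $v_D$, put
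$$g_a=\beta_A(a)+(Pv_A)(a)-\alpha_A,\qquad \ell_a=\ell_a(-v_D).$$
The stage game is
$$Q_A(d,a)=\alpha_A+m(d,a)g_a,\qquad Q_D(d,a)=\alpha_D-m(d,a)\ell_a-c\,\mathbf 1_{d\ne0}.\tag{6}$$

At an unguarded state let $f(g)$ be the largest $g_a$ over all actions. At a guarded state let $\mu_a=\min_{d\in I}m(d,a)$ and
$$V=\min_{x\in\Delta(I)}\max_{a\in M}m(x,a)g_a,\qquad f^\circ=\max\Big\{V,\ \max_{a\in M}\min(0,\mu_ag_a)\Big\},\qquad f(g)=\max\{f^\circ,g_\varnothing\}.\tag{7}$$
Here $\Delta(I)$ is the set of distributions on $I$, and $g_\varnothing=-\infty$ if quitting is not allowed.

The next lemma separates the two players.

**Lemma V.1.** Let $\kappa\le1$ and let $g$ be rational. In polynomial time one can find a mixed action $x$ of DIFT, depending only on $g$ and $m$, and explicit rational functions $y(\ell)$ and $G(\ell)$ of $(\ell_a)_{a\in M}\ge\underline\ell$, with these properties.

1. For every such $\ell$, the pair $(x,y(\ell))$ is a Nash equilibrium of (6). Its payoffs are $\alpha_A+f(g)$ and $\alpha_D-G(\ell)$.
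2. The function $G$ is concave and nondecreasing.

*Proof.* We omit the constants $\alpha_k$. At an unguarded state APT plays a maximizer $a$ of $g$, and $G=\ell_a$.

Consider a guarded state. Let $\bar g=\max_{a\in M}g_a$ and $M^+=\{a\in M:g_a>0\}$. If $\bar g>0$, then $f^\circ=V\ge0$. The moves outside $M^+$ then pay at most $0$ and do not affect $V$. If $\bar g\le0$, then $m(d,a)g_a\le\mu_ag_a$ for all $d$ and all moves, so $f^\circ=\max_a\mu_ag_a\ge\bar g$.

By (5), against any distribution on moves, idling is no better than $\bar x$. A best inspection is therefore a best response to such a distribution. There are four cases.

*Case 1: $g_\varnothing\le f^\circ$ and $\bar g>0$.* Let $(x,y^\circ)$ be optimal in the zero-sum matrix game $m(d,a)g_a$ on $I\times M^+$. For $a\in M^+$ put
$$\theta_a=y_a^\circ g_a,\qquad Z=\sum_{a\in M^+}\theta_a/\ell_a,\qquad y_a=\frac{\theta_a}{\ell_aZ}.$$
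The distributions $y$ and $y^\circ$ have the same support. So $y$ is a best response to $x$, with payoff $V=f(g)$. DIFT's loss from inspection $d$ is $c+Z^{-1}\sum_ay^\circ_am(d,a)g_a$, which $x$ minimizes. Hence
$$G(\ell)=c+\frac{V}{\sum_a\theta_a/\ell_a}.$$
A weighted harmonic mean of positive numbers is concave and nondecreasing, and $V\ge0$.

*Case 2: $g_\varnothing\le f^\circ$ and $\bar g\le0$.* APT plays a move $a$ maximizing $\mu_ag_a$, and DIFT plays an inspection $d$ with $m(d,a)=\mu_a$. APT receives the largest entry of its matrix, and $d$ is a best inspection. Here $G=c+\mu_a\ell_a$.

*Case 3: $g_\varnothing>f^\circ$ and $g_\varnothing\ge\bar g$.* DIFT idles and APT quits. Here $G=\ell_\varnothing$.

*Case 4: $f^\circ<g_\varnothing<\bar g$.* Then $\bar g>0$, and so $0\le V<g_\varnothing$. Solve the linear program
$$\min\sum_{d\in I}x_d\quad\text{subject to}\quad x\ge0,\qquad\sum_{d\in I}x_d\big(1-m(d,a)\big)\ge1-g_\varnothing/g_a\quad(a\in M^+).$$
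A distribution attaining $V$ is feasible, so the optimum is at most $1$. Give the remaining probability to idling. The constraints then say that $m(x,a)g_a\le g_\varnothing$.

Let $\theta\ge0$ be an optimal dual solution. Then $\sum_a\theta_a(1-m(d,a))\le1$ for each $d\in I$, with equality if $x_d>0$. Moreover $m(x,a)g_a=g_\varnothing$ if $\theta_a>0$. Put $y_a=c\theta_a/\ell_a$ for $a\in M^+$. By (5),
$$\sum_ay_a\le\sum_a\theta_a\big(1-m(\bar x,a)\big)\le1.$$
Give the remaining probability to quitting. Then $y$ is a best response with payoff $g_\varnothing=f(g)$.

Compared with idling, inspection $d$ raises DIFT's loss by $c-c\sum_a\theta_a(1-m(d,a))$. This is nonnegative, and is zero if $x_d>0$. So $x$ is a best response and has the same loss as idling, namely
$$G(\ell)=c\sum_a\theta_a+\ell_\varnothing\Big(1-c\sum_a\theta_a/\ell_a\Big).$$
This is concave and nondecreasing because $\ell_\varnothing$ is a nonnegative constant. ∎

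Under slightly stronger hypotheses, the minimax property of one-shot security games [11] extends to every equilibrium of the dynamic game.

**Theorem V.2.** Let $\kappa<1$. Suppose that at every guarded state APT may quit and $\sigma_A>\alpha_A$. Then in every ARNE, APT's average reward is the value of the zero-sum game with rewards $r_A$, and DIFT's policy is optimal in that game.

*Proof.* Let $\pi$ be an ARNE and $\rho_k=\rho_k(\pi)$. Let $v_k(s)$ be the largest expected total of $r_k-\rho_k$ that player $k$ can obtain against the opponent's policy, from $s$ until the next arrival at $s_0$. By (2), $v_k(s_0)=0$, and $\pi_k$ attains this value.

Let $S_1$ be the set of states reachable from $s_0$ under $\pi$. At each $s\in S_1$, the pair $(x,y)=\pi(s)$ is therefore an equilibrium of the stage game, with payoffs $\rho_k+v_k(s)$. Since $\rho_D\ge\lambda$, we have $-v_D\ge\underline u$ and $\ell\ge\underline\ell$.

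At each $s\in S_1$ we construct a mixed action $y'$ that secures APT's stage payoff against every $d$ and keeps the play in $S_1$. If $s$ is unguarded, take $y'=y$. If $s$ is guarded and $y_\varnothing>0$, let $y'$ quit.

In the remaining case, every $a$ in the support of $y$ has $m(x,a)g_a\ge g_\varnothing>0$. So $g_a>0$, and the successors of $a$ lie in $S_1$. Moreover $x$ minimizes $\sum_ay_am(d,a)\ell_a$ over all actions $d$. This is clear if $c=0$. If $c>0$, then $\kappa<1$ makes idling strictly worse than some inspection, so $x$ uses only inspections, and these all have the same cost. Take $y'_a$ proportional to $y_a\ell_a/g_a$. Then $x$ minimizes $\sum_ay'_am(d,a)g_a$, and $y'$ has the same support as $y$. Thus $y'$ secures the required payoff.

By telescoping, these actions guarantee APT the average reward $\rho_A$. The policy $\pi_D$ holds APT to $\rho_A$. ∎

## VI. Design and Analysis of the Algorithm

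### A. A Two-Pass Algorithm

Assume $\kappa\le1$. Write $g(s;v)$ for the vector $g$ at $s$ when $v_A=v$. For a trial average reward $\rho$, define
$$F^\rho(v)(s)=\alpha_A(s)-\rho+f_s\big(g(s;v)\big),\qquad \Psi^\rho(u)(s)=\rho-\alpha_D(s)+G_s\big(\ell(s;u)\big).\tag{8}$$
The functions $G_s$ are fixed in line 2 below.

> **Algorithm 1.** Input: a reset game, $\lambda$ and $\varepsilon$. Put $\delta=\varepsilon/5$.
>
> 1. Find $\rho_A$ and $v_A$ with $|v_A(s_0)|\le\delta$ and $\|F^{\rho_A}(v_A)-v_A\|\le\delta$.
> 2. At each $s$, apply Lemma V.1 to $g(s;v_A)$, obtaining $x_s$, $y_s$ and $G_s$.
> 3. Find $\rho_D$ and $u\ge\underline u$ with $|u(s_0)|\le\delta$ and $\|\Psi^{\rho_D}(u)-u\|\le\delta$.
> 4. Output $\pi_D(s)=x_s$ and $\pi_A(s)=y_s(\ell(s;u))$.

Line 3 is not a zero-sum problem. For example, two moves with equal $g_a>0$ and false-negative rates $1/2$ give, in Case 1,
$$G=c+\frac32\cdot\frac{\ell_1\ell_2}{\ell_1+\ell_2}.$$
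The derivative in $\ell_1$ tends to $3/2$ as $\ell_2$ grows, so $\Psi^\rho$ can expand distances. We use its concavity instead.

### B. Correctness and Running Time

In this subsection, "polynomial time" means polynomial in the input size and in the logarithms of the inverse tolerances.

**Lemma VI.1.** Line 1 can be carried out in polynomial time.

*Proof.* The map $F^\rho$ is the Shapley operator of the following zero-sum game. At $s$, APT first selects one of the terms of the maximum defining $f_s$. Each term, increased by $\alpha_A-\rho$, is the value of a matrix game with entries $\alpha_A-\rho+m\,g_a$, where $m$ is $0$ or one of the numbers $m(s,d,a)$. That matrix game is then played. An entry pays $(1-m)\alpha_A+m\beta_A(s,a)-\rho$. With probability $m$ the play continues according to $P(\cdot|s,a)$. It ends otherwise, and it also ends on arrival at $s_0$.

By (1), at most $H$ such rounds are played in expectation, and $F^\rho$ is a contraction in the maximum norm weighted by $\tau$. So the total reward value $v^\rho$ is its unique fixed point. Proposition II.4 gives a vector $v$ with $\|v-v^\rho\|\le\delta/2$. As $F^\rho$ is nonexpansive, $\|F^\rho(v)-v\|\le\delta$.

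The function $\rho\mapsto v^\rho(s_0)$ is $H$-Lipschitz. It is nonnegative when $\rho$ is the least of APT's rewards, and nonpositive when $\rho$ is the greatest. Bisect this interval, and stop as soon as $|v(s_0)|\le\delta$. Until then every computed sign is correct. The procedure stops at the latest when the interval has length $\delta/(2H)$. ∎

On an acyclic graph, backward induction with rounding computes $v^\rho$, so Proposition II.4 is not needed.

We turn to line 3. Since $x_s$ is a best response in Lemma V.1, for all $u\ge\underline u$ we have
$$\Psi^\rho(u)(s)=\min_d\big[\rho-r_D(s,d,y)+(pu)(s,d,y)\big],\qquad y=y_s(\ell(s;u)),\tag{9}$$
and $x_s$ attains the minimum. The equation for $\underline u$ then gives
$$\Psi^\rho(\underline u)\ge\underline u+(\rho-\lambda).\tag{10}$$

Let $\mathcal B=\{u:\underline u\le u\le(2R+1)\tau\}$. Since $|\underline u|\le2R\tau$, this is a full-dimensional box with sides at most $W=(4R+1)H$. On $\mathcal B$ the map $\Psi^\rho$ is monotone and has concave coordinates. For $\rho\le R+1$, (1) and (9) give $\Psi^\rho((2R+1)\tau)\le(2R+1)\tau$. Hence $\Psi^\rho$ maps $\mathcal B$ into itself for $\rho\in[\lambda,R+1]$.

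Call $u\in\mathcal B$ an *$\eta$-fixed point* if $\|\Psi^\rho(u)-u\|\le\eta$.

**Lemma VI.2.** For rational $\rho\in[\lambda,R+1]$ and $\eta\in(0,1]$, an $\eta$-fixed point can be found in polynomial time.

*Proof.* Let $K=(|S|W+1)/\eta$. The function
$$\varphi(u)=-\sum_su(s)+K\max_s\big(u(s)-\Psi^\rho(u)(s)\big)^+$$
is convex on $\mathcal B$. By Proposition II.5, find $u$ within $\eta$ of its minimum.

By (10), the second term vanishes at $\underline u$. Comparing $\varphi(u)$ with $\varphi(\underline u)$ shows that at $u$ this term is at most $|S|W+\eta$. Hence $u\le\Psi^\rho(u)+\eta$.

Suppose that $\Psi^\rho(u)(s)>u(s)+\eta$ for some $s$. Raise coordinate $s$ to $\Psi^\rho(u)(s)$. The new point lies in $\mathcal B$. By monotonicity the second term of $\varphi$ does not increase, while the first falls by more than $\eta$. This contradicts the choice of $u$. ∎

The next lemma takes the place of a contraction estimate.

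**Lemma VI.3.** Let $\zeta>0$ and $\rho\in[\lambda+\zeta,R+1]$. Any two $\eta$-fixed points $u,u'$ of $\Psi^\rho$ satisfy $\|u-u'\|\le2\eta W/\zeta$.

*Proof.* Let $t\in[0,1]$ be least such that $(1-t)u+t\underline u\le u'$. If $t>0$, equality holds at some state $s$. Monotonicity, concavity and (10) give
$$\begin{aligned}u'(s)+\eta\ \ge\ \Psi^\rho(u')(s)&\ge(1-t)\Psi^\rho(u)(s)+t\,\Psi^\rho(\underline u)(s)\\&\ge(1-t)u(s)-\eta+t\underline u(s)+t\zeta\ =\ u'(s)-\eta+t\zeta.\end{aligned}$$
Thus $t\le2\eta/\zeta$, and $u-u'\le t(u-\underline u)\le2\eta W/\zeta$. Exchanging $u$ and $u'$ completes the proof. ∎

**Lemma VI.4.** Line 3 can be carried out in polynomial time.

*Proof.* Put $\zeta=\delta/(2H)$ and $\eta=\delta\zeta/(4W)\le\zeta$. Let $u$ be an $\eta$-fixed point of $\Psi^\rho$, and let $y$ be the policy $s\mapsto y_s(\ell(s;u))$. Summing (9) over an episode and using (2), we get for every stationary policy $x'$ of DIFT
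$$u(s_0)\le T(x',y)\big(\rho+\eta-\rho_D(x',y)\big).$$
For the policy $x=(x_s)$, which attains the minimum in (9), we also get
$$u(s_0)\ge T(x,y)\big(\rho-\eta-\rho_D(x,y)\big).$$

At $\rho=R+1$ the second inequality gives $u(s_0)\ge0$. At $\rho=\lambda+\zeta$, choose $x'$ with $\rho_D(x',y)\ge\lambda$. The first inequality gives $u(s_0)\le H(\zeta+\eta)\le\delta$. If $u(s_0)\ge0$ there, we are done.

Otherwise bisect $[\lambda+\zeta,R+1]$ using Lemma VI.2. Maintain endpoints $\rho^-<\rho^+$ with $\eta$-fixed points that satisfy $u^-(s_0)<0\le u^+(s_0)$. Once $\rho^+-\rho^-\le\eta$, both vectors are $2\eta$-fixed points of $\Psi^{\rho^+}$. Lemma VI.3 gives $0\le u^+(s_0)\le4\eta W/\zeta=\delta$. Return $(\rho^+,u^+)$. ∎

**Theorem VI.5.** For every reset game with $\kappa\le1$, Algorithm 1 computes a stationary $\varepsilon$-ARNE in deterministic time polynomial in the input size and $\log(1/\varepsilon)$. DIFT's policy is computed without using DIFT's rewards or costs.

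*Proof.* Put $v_D=-u$. Since $u\ge\underline u$, Lemma V.1 shows that $\pi(s)$ is an exact equilibrium of the stage game at every state. By (8), its payoffs are
$$Q_A=\rho_A+F^{\rho_A}(v_A)(s),\qquad Q_D=\rho_D-\Psi^{\rho_D}(u)(s).$$
Lines 1 and 3 now give the hypotheses of Lemma II.3, so $\pi$ is a $5\delta$-ARNE. The time bound follows from Lemmas V.1, VI.1 and VI.4. Finally, $v_A$ and the actions $x_s$ are computed from APT's rewards, $m$ and $P$ alone. ∎

### C. Unknown Transition Probabilities

As in [1], suppose that the rewards are known, the transition probabilities are not, and training is offline. A simulator takes $(s,d,a)$ and returns the detection outcome and the next state.

Say that a game with $\kappa\le1$ has *margin* $\nu>0$ if (5) holds, for suitable distributions $\bar x$, with $c(s)+\nu$ in place of $c(s)$. If $\kappa<1$ and the costs at guarded states are at least $c_{\min}>0$, the game has margin $c_{\min}(1/\kappa-1)$.

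**Theorem VI.6.** Given $\lambda$, a margin $\nu$ and a bound $H$, a stationary $\varepsilon$-ARNE can be learned with probability at least $1-\eta$. The running time and the number of simulator calls are polynomial in the input size, $H$, $R/\varepsilon$, $R/\nu$ and $\log(1/\eta)$.

The proof is in the Appendix. In a DIFT-APT game $H\le|S|$, and only the false-negative rates have to be estimated.

## VII. Games Above the Threshold

### A. The Threshold Is Sharp

**Theorem VII.1.** For every fixed $\kappa_0>1$ there is a constant $\varepsilon_0>0$ such that computing a stationary $(\varepsilon_0/|S|)$-ARNE of a reset game with $\kappa\le\kappa_0$ is PPAD-hard. This holds with $R=2$, $H\le3$ and at most two actions per player at each state.

*Proof.* Take a Pure-Circuit instance with $n$ nodes. Give each node $w$ parameters $(t_w,b_w)$. They are $(1/4,0)$ for the output of a NOR gate, and $(1/3,2)$ and $(2/3,2)$ for the two outputs of a PURIFY gate. The *inputs of $w$* are those of the gate that outputs $w$. Let $\gamma>0$ be a small rational constant. All constants in $O(\cdot)$ are absolute.

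*Construction.* Each node $w$ has a guarded state $s_w$ and an unguarded state $s'_w$. Quitting is not allowed, and $\alpha_D=\alpha_A=0$.

- The state $s_0$ is unguarded and has one move, with zero rewards. It leads to each of the other $2n$ states with probability $\gamma^2/(2n)$, and otherwise to $s_0$.
- The state $s_w$ has one move, with $\beta_A=1$ and $\beta_D=-1$. It leads to $s'_w$ with probability $\gamma$, and otherwise to $s_0$. There is one inspection. It misses with probability $1/2$ and costs $c_w=\frac12+\frac\gamma4(1+b_w)$.
- The state $s'_w$ has two moves. *Probe* has zero rewards and leads to $s_i$ for a uniformly random input $i$ of $w$. *Exit* has $\beta_A=1-t_w/2$ and $\beta_D=-b_w$, and leads to $s_0$.

*Cost ratio.* For $\gamma\le1/3$ we have $H\le2/(1-\gamma)\le3$. An episode leaves $s_0$ with probability $\gamma^2$, so all average rewards are at most $6\gamma^2$ in absolute value. Take $\lambda=-6\gamma^2$. Since $r_D\le0$, we get $\underline u\ge-18\gamma^2$. Hence
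$$\kappa\le\frac{1+3\gamma/2}{1-18\gamma^3},$$
which is at most $\kappa_0$ for small $\gamma$.

*Local optimality.* Let $\pi$ be a $\gamma^4/(6n)$-ARNE. Let $v_k(s)$ be the expected total of $r_k-\rho_k(\pi)$ under $\pi$, from $s$ until the next arrival at $s_0$. Then $v_k(s_0)=0$ and $\|v_k\|=O(1)$.

Suppose that player $k$ changes its mixed action at a single state $s\ne s_0$. By telescoping, its average reward changes by the change in $Q_k$ at $s$, multiplied by the new stationary probability of $s$. That probability is at least $\gamma^2/(6n)$. So $\pi(s)$ is a $\gamma^2$-Nash equilibrium of each stage game.

*Gates.* Let $z_w$ be the probability of inspection at $s_w$, and let $L_w$ be the mean of $z_i$ over the inputs of $w$. Then
$$v_A(s_w)=1-z_w/2+O(\gamma),\qquad -v_D(s_w)=z_wc_w+1-z_w/2+O(\gamma)=1+O(\gamma).$$
At $s'_w$, APT's payoff from probing minus its payoff from exiting is therefore $(t_w-L_w)/2+O(\gamma)$. There are two decisive cases.

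- If $L_w\ge t_w+0.1$, APT exits with probability $1-O(\gamma^2)$, and $-v_D(s'_w)=b_w+O(\gamma)$.
- If $L_w\le t_w-0.1$, APT probes with probability $1-O(\gamma^2)$, and $-v_D(s'_w)=1+O(\gamma)$.

At $s_w$, DIFT's gain from inspecting is
$$\tfrac12\big(1-\gamma v_D(s'_w)\big)-c_w=\tfrac\gamma2\Big(-v_D(s'_w)-\tfrac{1+b_w}2\Big).$$
This equals $\gamma(b_w-1)/4+O(\gamma^2)$ in the first case and $-\gamma(b_w-1)/4+O(\gamma^2)$ in the second. In both cases the worse action has probability $O(\gamma)$, which is at most $0.1$ for small $\gamma$. Thus a PURIFY output has $z_w\ge0.9$ in the first case and $z_w\le0.1$ in the second. For a NOR output these conclusions are exchanged.

*Decoding.* Assign $0$ to $w$ if $z_w\le0.1$, assign $1$ if $z_w\ge0.9$, and assign $\bot$ otherwise. At a NOR gate, two inputs $0$ give $L_w\le0.1$, and an input $1$ gives $L_w\ge0.45$. So the gate is satisfied. At a PURIFY gate with input $i$, a value $0$ or $1$ is copied to both outputs. In every case $z_i\ge1/3+0.1$ or $z_i\le2/3-0.1$, so some output is $0$ or $1$. The assignment solves the instance. Proposition II.6 gives the theorem with $\varepsilon_0=\gamma^4/6$. ∎

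### B. Identical Hosts

Call a DIFT-APT game *replicated* if its information flow graph is a disjoint union of at least two copies of one graph. The copies, called *hosts*, have the same entry points, destinations, costs and false-negative rates. At $s_0$, APT may enter any host.

In this subsection we assume $\sigma_A\ge\alpha_A$ at guarded states, so that $g_\varnothing\ge0$ there. We assume nothing about $\kappa$. Scale the rewards so that $R=1$. Let $n$ be the number of states of the game on one host, and put $C=3n+3$.

The first step is a continuous choice of approximate stage equilibria.

**Lemma VII.2.** Fix a state and a rational $\delta\in(0,1/2]$. To all $(g,\ell)$ with entries in $[-C,C]$, and with $g_\varnothing\ge0$ if the state is guarded, one can assign a $C\delta$-Nash equilibrium of (6). The assignment is computable in polynomial time. It is Lipschitz, and the logarithm of its Lipschitz constant is polynomial in the input size and $\log(1/\delta)$.

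*Proof.* Put $q_a=1-FN(a)$ for moves at a guarded state, and $q_a=0$ for all other actions. At an unguarded state put $c=1$. For a level $t\in[-C,C+1]$ and each action $a$ of APT, define
$$x_a=\frac{(g_a-t)^+}{q_ag_a^++\delta},\qquad z_a=\frac{c}{\max(q_a\ell_a,c)}\,\min\Big\{1,\frac{(g_a-t+\delta)^+}{\delta}\Big\}.$$
Let $X=\sum_ax_a$ and $Z=\sum_az_a$. Choose $t$ so that
$$\max\{X,Z\}+\delta\,\frac{C+1-t}{2C+1}=1.\tag{11}$$

The left side is continuous and piecewise linear in $t$. Its slope is at most $-\delta/(2C+1)$, and it vanishes at $t=C+1$. Let $b$ be the action $\varnothing$ at a guarded state, and any action otherwise. At $t=g_b$ we have $z_b=1$, so the left side exceeds $1$. Hence (11) has a unique root, and at this root
$$t>g_b,\qquad 1-\delta\le\max\{X,Z\}<1.$$

If $x_a>0$, then $g_a>t$, so $Z<1$ forces $q_a\ell_a>c$. In that case $a$ is a move at a guarded state and $z_a=c/(q_a\ell_a)\ge c/C$. If instead $X=0$, then $Z\ge1/2$. Thus always $Z\ge c/C$.

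Let DIFT inspect $a$ with probability $x_a$ and idle with probability $1-X$. Let APT play $y=z/Z$.

If $x_a>0$, then $g_a>t>0$, and $a$ pays APT $g_a(1-q_ax_a)=t+\delta x_a$. If $x_a=0$, it pays $g_a\le t$, and $g_a>t-\delta$ when $y_a>0$. So APT can gain at most $2\delta$ by deviating.

DIFT's gain from inspecting $a$ rather than idling is $y_aq_a\ell_a-c\le c/Z-c$, with equality if $x_a>0$. So DIFT can gain at most $(1-X)(1-Z)c/Z\le C\delta$ by deviating.

The formulas for $x$ and $z$ are Lipschitz in $(g,\ell,t)$, with constants polynomial in $C$, $1/\delta$ and $1/c$. The slope bound in (11) and the bound $Z\ge c/C$ give the claim for $t$, $x$ and $y$. ∎

**Theorem VII.3.** For every replicated DIFT-APT game with $\sigma_A\ge\alpha_A$, a stationary $\varepsilon$-ARNE can be computed in time polynomial in the input size and $R/\varepsilon$.

*Proof.* Consider one host and a pair $\rho=(\rho_D,\rho_A)\in[-2,2]^2$. Process the states in reverse topological order, ending with $s_0$. Let $\pi^\rho(s)$ be given by Lemma VII.2, and put $v_k^\rho(s)=Q_k(\pi^\rho(s))-\rho_k$. Then $\|v^\rho_k\|\le3n$, so the lemma applies throughout.

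The map $\rho\mapsto(\pi^\rho,v^\rho)$ is a composition of $n$ Lipschitz steps. It has a Lipschitz constant $\Lambda$ with $\log\Lambda$ polynomial. By rounding after each step, it can be evaluated in time polynomial in the input size and the number of required bits.

Put $\Phi_k(\rho)=v_k^\rho(s_0)$, and let $\tilde\Phi_k$ be its computed value, with error at most $\delta$. By (2), $\Phi_k\ge1$ when $\rho_k=-2$, and $\Phi_k\le-1$ when $\rho_k=2$. We shall find two nearby points at which $\Phi_A$ almost vanishes and $\tilde\Phi_D$ has opposite signs.

*Search.* Triangulate the square by $O(\delta^{-2})$ triangles of diameter at most $\delta$. Call an edge *mixed* if $\tilde\Phi_A\ge0$ at one end and $\tilde\Phi_A<0$ at the other. Bisect each mixed edge, keeping a mixed subsegment, until its length is at most $\delta/\Lambda$. Mark an endpoint of that subsegment. At each marked point $|\Phi_A|\le2\delta$.

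Every triangle has zero or two mixed edges. Joining the two mixed edges of each triangle therefore produces paths and cycles, and the paths end on the boundary. The sides $\rho_A=\pm2$ contain no mixed edges. Each of the sides $\rho_D=\pm2$ contains an odd number of them. So some path joins these last two sides.

Along this path, the value of $\tilde\Phi_D$ at the marked points changes sign. We obtain marked points $\rho^1,\rho^2$ in one triangle, and a rational $\omega\in[0,1]$, with
$$\omega\,\tilde\Phi_D(\rho^1)+(1-\omega)\,\tilde\Phi_D(\rho^2)=0.$$

*Assembly.* Use $\pi^{\rho^1}$ and $v^{\rho^1}$ on host 1. Use $\pi^{\rho^2}$ and $v^{\rho^2}$ on all other hosts. At $s_0$, APT selects host 1 with probability $\omega$ and host 2 otherwise, and enters host $i$ according to $\pi_A^{\rho^i}(s_0)$.

We check Lemma II.3 with $v_k(s_0)=0$ and the numbers $\rho^1_k$. Away from $s_0$, we have $C\delta$-equilibria, with payoffs within $\delta$ of $\rho^1_k+v_k(s)$.

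At $s_0$, entering host $i$ as prescribed pays player $k$ the amount $\rho_k^i+\Phi_k(\rho^i)$. For APT, both amounts are within $3\delta$ of $\rho_A^1$. Each is within $C\delta$ of the payoff of the best entry point of its host, and further hosts pay the same as host 2. For DIFT, which has no choice at $s_0$, the mixture of the two amounts is within $2\delta$ of $\rho_D^1$.

Replacing each mixed action by a rational one within $\delta$ in total variation changes the stage payoffs by $O(C\delta)$. The result is an $O(C\delta)$-ARNE, and we take $\delta$ of order $\varepsilon/C$. ∎

**Remark VII.4.** On a single host, the same two pairs of policies form an $\varepsilon$-equilibrium if a public coin with bias $\omega$ selects one of them at the start of each attack. This only removes APT's choice of host. Also, by (12) in the Appendix, Theorem VII.3 holds with unknown false-negative rates, using polynomially many samples and no margin. One estimates the rates on one host and uses the estimates for all hosts.

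## VIII. Conclusion

In reset games, stationary equilibria can be computed to high precision in polynomial time as long as inspection pays for itself, whatever the attacker's rewards. With a margin, they can also be learned efficiently. If costs may exceed this level by any fixed factor, the problem is PPAD-hard. On acyclic graphs, when the attacker weakly prefers quitting to detection, a second identical host or one public bit per attack gives a fully polynomial approximation scheme at every cost level.

The hard instances of Theorem VII.1 use cycles and random transitions, so we have not classified stationary equilibria on a single acyclic host with $\kappa>1$. Our learning results, like the algorithm of [1], use offline training.

## Appendix

*Proof of Theorem VI.6.* Put $E=\min\{\varepsilon/4,\ \nu/(5H)\}$ and $e=E/(12RH^2)$. Let $N$ be the number of triples $(s,d,a)$. Call the simulator $O\big(e^{-2}(|S|+\log(N/\eta))\big)$ times on each triple. Estimate $m$ by empirical frequencies, and estimate $P$ from the calls with $d=0$.

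By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all estimates satisfy $|\hat m-m|\le e$ and $\|\hat P-P\|_1\le e$. Assume this event. Hats refer to the estimated game.

Expected rewards differ by at most $2Re$. The kernels restricted to $S\setminus\{s_0\}$ differ by at most $2e$ in $\ell_1$ norm. Since $e\le1/(4H)$, (1) gives $1+\hat p(2\tau)\le2\tau$. So the estimated game satisfies Assumption II.1 with $\hat H\le2H$.

Fix a stationary pair $\pi$ and a number $|\rho|\le R$. Let $v$ and $\hat v$ be the expected totals of $r_k-\rho$ until arrival at $s_0$ in the two games. Then $\|v\|\le2RH$, and
$$\|v-\hat v\|=\big\|(\mathrm{Id}-\hat p)^{-1}\big[(r_k-\hat r_k)+(p-\hat p)v\big]\big\|\le2H(2Re+4RHe)\le E.$$
Taking $\rho=\rho_k(\pi)$ and using (2) gives
$$|\hat\rho_k(\pi)-\rho_k(\pi)|\le E\qquad\text{for every stationary pair }\pi.\tag{12}$$

By (12), $\hat\lambda=\max\{\lambda-E,-R\}$ is a guaranteed level of the estimated game. The bound on $v-\hat v$ gives $\hat{\underline u}\ge\underline u-E-2HE$. Hence $\hat{\underline\ell}_a\ge\underline\ell_a-4HE$.

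For moves at guarded states we have $\nu\le\underline\ell_a\le4RH$. Therefore $\hat{\underline\ell}_a>0$, and
$$\big(1-\hat m(s,\bar x,a)\big)\hat{\underline\ell}_a\ \ge\ c(s)+\nu-4RHe-4HE\ \ge\ c(s).$$
The constants $\ell_\varnothing$ are unchanged, so $\hat\kappa\le1$.

Algorithm 1 finds an $(\varepsilon/2)$-ARNE of the estimated game. Against a stationary policy a player has a stationary best response. By (12), the output is therefore an $(\varepsilon/2+2E)$-ARNE of the true game, and $\varepsilon/2+2E\le\varepsilon$. ∎
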